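# A short proof of the convergence of matching pursuit shrinkage in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zeng and Malgouyres proved that matching pursuit shrinkage converges in a real Hilbert space, for every normed dictionary, every general shrinkage function and every fixed selection parameter $\alpha\in(0,1]$. We prove their theorem by a short induction. A block of consecutive terms of the expansion is shortened by one term, at the end where the correlation is larger, and a single scalar product is estimated. This replaces the lemma on numerical sequences and the two-case Cauchy argument of the original proof. It also shows that the squared distance between two residuals is at most $6/\alpha$ times the energy lost between them. The order $1/\alpha$ of this constant is optimal.

**Keywords:** Dictionary; Matching pursuit; Shrinkage; Greedy algorithm; Strong convergence

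## 1. Introduction

### 1.1. Recollection on greedy approximation

A greedy algorithm expands a vector $v$ of a Hilbert space $\mathcal H$ along unit vectors $(\psi_i)_{i\in I}$, one term at a time. For the algorithms considered here, the norm of the residual is easily seen to be non-increasing. The convergence of the residual itself is the delicate point, since the selected vectors need not be orthogonal and their coefficients need not be absolutely summable.

For matching pursuit shrinkage (MPS), this convergence is the main theorem of Zeng and Malgouyres [11, Theorem 1]. Our purpose is to give it a simpler, self-contained proof.

### 1.2. The matching pursuit shrinkage

Table 1 recalls the algorithm. When $\theta$ is the identity, it is the matching pursuit (MP) of [5].

**Table 1.** The MPS iteration.

> The data are $v\in\mathcal H$, unit vectors $(\psi_i)_{i\in I}$, a general shrinkage function $\theta$ (see Section 2) and $\alpha\in(0,1]$.
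>
> Start from $R^0v=v$. For $n=0,1,2,\dots$:
>
> 1. Pick $\gamma_n\in I$ so that $M_n=\langle R^nv,\psi_{\gamma_n}\rangle$ satisfies
> $$|M_n|\ge\alpha\,|\langle R^nv,\psi_i\rangle|\qquad\text{for all } i\in I. \tag{1}$$
> 2. Put $s_n=\theta(M_n)$ and
> $$R^{n+1}v=R^nv-s_n\psi_{\gamma_n}. \tag{2}$$

After $N$ steps,
$$v=\sum_{n=0}^{N-1}s_n\psi_{\gamma_n}+R^Nv. \tag{3}$$

The description of the algorithm in [11] lists $\alpha\in[0,1]$, but the convergence proof there divides by $\alpha$. The value $0$ must indeed be excluded, as Section 5 shows.

### 1.3. Other convergence proofs

The classical argument is due to Jones [3] and was applied to the MP by Mallat and Zhang [5]. It compares two residuals with a third, much later one. The index $q$ of that residual is supplied by a lemma on numerical sequences, whose conclusion is
$$\liminf_{q\to+\infty}\ |M_q|\sum_{n=0}^{q}|s_n|=0.$$
A condition of this kind also appears in Temlyakov's criterion for weak greedy algorithms [10], on which the recent convergence results in [6,8] rely. See [9] for the introduction of variable selection parameters, and [1] for inexact coefficients.

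With shrinkage, $M_q$ may stay away from $0$. The proof in [11] therefore establishes an alternative: either the lower limit above vanishes, or $\sum|s_n|$ is finite. The Cauchy property is then checked separately in each case.

Two ideas from neighboring subjects are closer to our approach and prompted it. Sakai [7] proved the convergence of quasi-periodic products of finitely many orthogonal projections by bounding the squared distance between two iterates by a constant times the energy lost between them. We aim at an inequality of the same form. Hanke, Neubauer and Scherzer [2], studying the Landweber iteration, work inside the finite window between two iterates. They choose the index of smallest residual in the window, estimate a sum of cross terms on each side of it, and join the two estimates by the triangle inequality.

We also work in a finite window, but we only compare its two ends. No third iterate and no sum of cross terms is needed. We are not aware of an earlier use of this induction, or of the resulting inequality (8), for the MP or the MPS.

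### 1.4. Notations

Throughout, $\mathcal H$ is a real Hilbert space of any dimension. A *normed dictionary* is a nonempty family $(\psi_i)_{i\in I}$ of unit vectors. Its closed linear span $V$ may be smaller than $\mathcal H$, and $P_V$ is the orthogonal projection onto $V$.

The results apply to every sequence of choices satisfying (1). For $\alpha=1$, the existence of these choices is assumed, as in [11]. A run that is stopped because $s_n=0$ is extended by selecting the same atom forever. This preserves (1) and (2) and leaves the residual unchanged.

### 1.5. Overview

Section 2 isolates the one property of shrinkage functions needed for convergence. Section 3 contains the whole proof of the theorem. The remaining sections are complements: Section 4 gives bounds on the residuals, Section 5 examines the role of $\alpha$, and Section 6 concludes.

## 2. General shrinkage functions

### 2.1. Definition

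**Definition 1** ([11]). A *general shrinkage function* is a non-decreasing map $\theta:\mathbb R\to\mathbb R$ such that $|\theta(t)|\le|t|$ for all $t$.

Such a function vanishes at $0$, so $\theta(t)$ always lies between $0$ and $t$. For the MPS, this gives
$$|s_n|\le|M_n|\qquad\text{and}\qquad s_n^2\le s_nM_n=|s_n|\,|M_n|. \tag{4}$$

### 2.2. Examples

Definition 1 covers the identity, the maps $t\mapsto bt$ with $0\le b\le1$, soft thresholding and hard thresholding. It requires neither continuity nor symmetry.

## 3. Convergence of the MPS for a general shrinkage function

We begin with the usual energy estimate, which is also the first step in [11].

**Proposition 1.** *Let $(\psi_i)_{i\in I}$ be a normed dictionary, $v\in\mathcal H$ and $\theta$ a general shrinkage function. For every $n$,*
$$0\le s_nM_n\le\|R^nv\|^2-\|R^{n+1}v\|^2, \tag{5}$$
*and therefore*
$$\sum_{n=0}^{+\infty}s_nM_n\le\|v\|^2. \tag{6}$$

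**Proof.** By (2), the right-hand side of (5) equals $2s_nM_n-s_n^2$. Thus (5) follows from (4), and (6) follows by telescoping. □

**Theorem 1.** *Let $(\psi_i)_{i\in I}$ be a normed dictionary, $v\in\mathcal H$, $\theta$ a general shrinkage function and $\alpha\in(0,1]$. Then the series $\sum_n s_n\psi_{\gamma_n}$ and the sequence $(R^nv)_{n\in\mathbb N}$ converge in norm. Writing $R^{+\infty}v$ for the limit of the latter, we have*
$$v=\sum_{n=0}^{+\infty}s_n\psi_{\gamma_n}+R^{+\infty}v.$$

**Proof.** For a finite interval $J$ of $\mathbb N$, let $u_J=\sum_{k\in J}s_k\psi_{\gamma_k}$. We show by induction on the size of $J$ that
$$\|u_J\|^2\le\frac6\alpha\sum_{k\in J}s_kM_k. \tag{7}$$

This is clear if $J$ is empty. Otherwise write $J=\{m,\dots,n\}$ with $m\le n$, and let $j\in\{m,n\}$ be an end with $|M_j|=\max(|M_m|,|M_n|)$. Since $u_J=R^mv-R^nv+s_n\psi_{\gamma_n}$, relations (1) and (4) give
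$$|\langle u_J,\psi_{\gamma_j}\rangle|\le\frac{|M_m|}{\alpha}+\frac{|M_n|}{\alpha}+|s_n|\le\frac3\alpha|M_j|.$$
Removing the term $s_j\psi_{\gamma_j}$ from $u_J$, we therefore get
$$\|u_J\|^2-\|u_{J\setminus\{j\}}\|^2=2s_j\langle u_J,\psi_{\gamma_j}\rangle-s_j^2\le\frac6\alpha\,s_jM_j.$$
As $J\setminus\{j\}$ is a shorter interval, (7) follows.

By (6) and (7), the series $\sum_n s_n\psi_{\gamma_n}$ satisfies the Cauchy criterion. Letting $N\to+\infty$ in (3) gives the other assertions. □

**Remark 1.** The function $\theta$ entered only through (4). Theorem 1 and (7) thus hold whenever each $s_n$ is chosen, in any way, between $0$ and $M_n$. In particular, the shrinkage function may change at every step. The set $I$ need not be countable.

## 4. Bounds on the residual error

Inequality (7) also gives a quantitative form of the theorem.

**Proposition 2.** *Under the hypotheses of Theorem 1, for $0\le m\le n\le+\infty$,*
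$$\|R^mv-R^nv\|^2\le\frac6\alpha\left(\|R^mv\|^2-\|R^nv\|^2\right). \tag{8}$$
*Consequently, for all integers $0\le n_0<n_1<\cdots$,*
$$\sum_{l=0}^{+\infty}\|R^{n_l}v-R^{n_{l+1}}v\|^2\le\frac6\alpha\|v\|^2. \tag{9}$$

**Proof.** For finite $n$, apply (7) to $J=\{m,\dots,n-1\}$ and sum (5) over $J$. The case $n=+\infty$ follows by passing to the limit. Summing (8) over the pairs $(n_l,n_{l+1})$ gives (9). □

**Remark 2.** By (9), the residual can make at most $6\|v\|^2/(\alpha\varepsilon^2)$ successive displacements of size at least $\varepsilon>0$, however many iterations each one takes. This bound does not depend on the dictionary or on $\theta$.

For completeness, we recall how the limit is located. The next statement and the idea of its proof come from [11, Section 6]. Let $\tau^+=\sup\{|t|:\theta(t)=0\}$.

**Proposition 3.** *Under the hypotheses of Theorem 1,*
$$\sup_{i\in I}|\langle R^{+\infty}v,\psi_i\rangle|\le\frac{\tau^+}{\alpha}.$$
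*If $\tau^+=0$, then $\sum_{n=0}^{+\infty}s_n\psi_{\gamma_n}=P_Vv$.*

**Proof.** We may assume that $\tau^+$ is finite. Let $t>\tau^+$, so that $\theta(-t)<0<\theta(t)$. By (4) and (6), $\theta(M_n)=s_n\to0$. Since $\theta$ is non-decreasing, $|M_n|<t$ for all large $n$. For these $n$, (1) gives $|\langle R^nv,\psi_i\rangle|\le t/\alpha$ for every $i$. Now let $n\to+\infty$, and then let $t$ decrease to $\tau^+$.

If $\tau^+=0$, then $R^{+\infty}v$ is orthogonal to $V$. The sum of the series belongs to $V$, so it equals $P_Vv$. □

Taking the identity for $\theta$, we recover the convergence theorem for the MP [3,5].

## 5. The role of the selection parameter

The examples below use the familiar fact that many small projections can turn a vector through a right angle with little loss of norm (see, for instance, [4]).

**Proposition 4.** *Let $\theta$ be the identity.*

1. *For every $\alpha\in(0,1]$, there is a run of the MPS in $\mathbb R^2$ for which (8) fails if $6/\alpha$ is replaced by any constant smaller than $1/(5\alpha)$.*
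2. *If $\alpha=0$ is allowed in (1), there is a run in $l^2$, with a countable normed dictionary, whose residuals do not converge in norm.*

**Proof.** Let $e,e'$ be orthonormal, let $N\ge1$ be an integer and set $\beta=\pi/(2N)$. Define $w(t)=(\cos t)\,e+(\sin t)\,e'$ and $\psi_k=w\big((k+1)\beta-\pi/2\big)$ for $0\le k<N$. We have the orthogonal decomposition
$$w(k\beta)=(\sin\beta)\,\psi_k+(\cos\beta)\,w\big((k+1)\beta\big).$$
Starting from $v=e$ and selecting $\psi_0,\dots,\psi_{N-1}$ in turn therefore gives $R^kv=(\cos\beta)^k\,w(k\beta)$ for $k\le N$, and $M_k=\|R^kv\|\sin\beta$ for $k<N$. These selections satisfy (1) whenever $\alpha\le\sin\beta$. Moreover $R^Nv=(\cos\beta)^Ne'$, so
$$\|v-R^Nv\|^2\ge1,\qquad \|v\|^2-\|R^Nv\|^2\le N\sin^2\beta\le\frac{\pi^2}{4N}. \tag{10}$$

For item 1, take $N=\lfloor1/\alpha\rfloor$. Then $\sin\beta\ge1/N\ge\alpha$ and $N\ge1/(2\alpha)$. By (10), the constant in (8) must be at least $4N/\pi^2\ge1/(5\alpha)$.

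For item 2, condition (1) is void. Let $(e_l)_{l\ge0}$ be the standard basis of $l^2$. Perform the construction successively from $e_l$ to $e_{l+1}$, with $N_l=2^{l+2}$ steps, and let the dictionary consist of all the atoms used. The residuals have a subsequence $(c_le_l)_{l\ge0}$, and (10) gives
$$c_l^2\ge\prod_{p=0}^{+\infty}\left(1-\frac{\pi^2}{4N_p}\right)>0.$$
This subsequence is not Cauchy. □

## 6. Conclusion and perspectives

For a fixed $\alpha\in(0,1]$, the convergence of the MPS comes from two observations:

1. Step $j$ lowers the energy of the residual by at least $s_jM_j$.
2. Every block of consecutive terms has an end $j$ whose removal lowers the squared norm of the block by at most $(6/\alpha)\,s_jM_j$.

We leave two questions open:

- What is the best constant in (8)? It lies between $1/(5\alpha)$ and $6/\alpha$.
- Can the induction be adapted to selection parameters $\alpha_n$ that are not bounded away from $0$? This setting lies outside the theorem of [11]. For the MP, it is treated by the criteria of [6,10].
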